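# Neural Tangent Kernels without Finite-Width Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean neural tangent kernel (NTK) of a finite network generally differs from its infinite-width limit by a series in $1/\text{width}$. Guillen, Misof and Gerken showed that this series vanishes on the diagonal of the Gram matrix when the activation $\sigma$ is scale-invariant. We ask which other activations have this property and find all of them. At any fixed initialization variance, the diagonal is free of corrections if and only if $\sigma(z)^2+\sigma(-z)^2$ is a polynomial of degree at most two and $\sigma'(z)^2+\sigma'(-z)^2$ is constant. The solutions that are $C^1$ away from the origin form five families, which include real-analytic functions arbitrarily close to ReLU. If the first-order correction vanishes up to depth five, then all orders vanish at all depths, outside one explicit class in which any finite number of orders can cancel. Off the diagonal, only affine activations are free of corrections for all initialization variances.

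## 1 Introduction

The NTK is the inner product of a network's parameter gradients at two inputs, and it governs gradient descent at small learning rate. At infinite width it is deterministic and follows from a layer-wise recursion (Jacot et al., 2018). At finite width it is random, and even its mean differs from the infinite-width value. The difference can be expanded in inverse widths (Yaida, 2020; Roberts et al., 2022).

Guillen et al. (2025) organized this expansion into Feynman diagrams. Five diagrams contribute to the NTK mean at first order. For scale-invariant activations and equal inputs, they proved that the corrections vanish at every order. In their experiments, corrections appear for GeLU, and also for ReLU at distinct inputs.

This suggests that the cancellation is tied to scale invariance, so that smoothing the kink of ReLU would destroy it. In this article we show that this is not the case, and we determine exactly when the cancellation occurs. The difficult direction is necessity, because the five diagrams could cancel against each other without vanishing individually.

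We obtain the following results.

- The diagonal of the NTK mean has no finite-width corrections if and only if $\sigma$ satisfies two pointwise identities. We also determine exactly when the first-order correction vanishes (Theorems 1 and 2).
- We solve the identities. Besides scale-invariant and affine functions, the regular solutions come from circles, logarithmic spirals and pseudocycloids (Theorem 3).
- No non-affine activation removes the corrections from the whole Gram matrix for all initialization variances, even at first order and depth three (Theorem 4).
- For every $k$ we construct an analytic activation whose diagonal corrections start at order $1/n^k$ (Theorem 5).

## 2 Related Work

The diagonal NTK mean of finite ReLU networks was computed by Hanin & Nica (2020) and Seleznova & Kutyniok (2022). For all scale-invariant activations, the absence of diagonal corrections is due to Roberts et al. (2022) for the neural network Gaussian process (NNGP) kernel and to Guillen et al. (2025, Section 5.3) for the NTK. The latter is the closest result to ours.

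Later work treats orthogonal weights (Guillen & Gerken, 2026), corrections at several inputs (Nica & Ortmann, 2026) and the finite-width shift of the edge of chaos (Caesar, 2026). These works compute corrections for a given activation. We know of no earlier converse or classification.

The sign flip in the proof of Theorem 1 is a standard device for ReLU networks (He et al., 2015; Hanin, 2018; Labatie, 2019). The activation $\cos z+\sin z$ was used by Meronen et al. (2021) to obtain stationary kernels. A different family of log-periodic activations appears in Wolinski & Arbel (2025), where it gives a variance map with infinitely many fixed points.

## 3 Finite-Width Corrections to the NTK Mean

We use the setting of Guillen et al. (2025): a multilayer perceptron (MLP)
$$z^{(1)}=\frac{W^{(1)}x}{\sqrt{n_0}},\qquad z^{(\ell+1)}=\frac{W^{(\ell+1)}\sigma(z^{(\ell)})}{\sqrt{n_\ell}},$$
with independent weights $W^{(\ell)}_{ij}\sim\mathcal N(0,C_\ell)$. Throughout, $\sigma$ is non-constant and locally Lipschitz, and $\sigma'$ is polynomially bounded.

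Write $\sigma_j(x)=\sigma(z_j^{(\ell)}(x))$, and similarly for $\sigma'$. The empirical NTK starts from $\widehat\Theta^{(1)}_{ii'}=\delta_{ii'}\,x\cdot x'/n_0$ and obeys
$$\widehat\Theta^{(\ell+1)}_{ii'}(x,x')=\frac{\delta_{ii'}}{n_\ell}\sum_j\sigma_j(x)\sigma_j(x')+\frac1{n_\ell}\sum_{j,k}W^{(\ell+1)}_{ij}W^{(\ell+1)}_{i'k}\sigma'_j(x)\sigma'_k(x')\,\widehat\Theta^{(\ell)}_{jk}(x,x').\tag{1}$$
The *NTK mean* is $\mathbb E\widehat\Theta^{(L)}:=\mathbb E\widehat\Theta^{(L)}_{11}$. The diagonal NNGP mean is $\mathbb E\widehat K^{(L)}:=\mathbb E(z_1^{(L)})^2$.

The values of $\sigma'$ on a null set do not matter. Indeed, $z_j^{(\ell)}(x)$ has a conditional density unless the input to layer $\ell$ vanishes. In that case $\widehat\Theta^{(\ell)}(x,\cdot)=0$ almost surely, by induction, since $\sigma'=0$ almost everywhere on $\{\sigma=0\}$.

Let $\langle\cdot\rangle_K$ be the centered Gaussian expectation with covariance $K$. For scalar $K>0$, set
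$$f(K)=\langle\sigma^2\rangle_K,\quad h(K)=\langle\sigma'^2\rangle_K,\quad v(K)=\langle\sigma^4\rangle_K-f(K)^2,\quad t(K)=\langle\sigma^2\sigma'^2\rangle_K .$$
These functions are real-analytic, strictly positive, and bounded on bounded subsets of $(0,\infty)$. On the diagonal, the infinite-width kernels satisfy $\Theta^{(1)}=\|x\|^2/n_0$, $K^{(1)}=C_1\Theta^{(1)}$ and
$$K^{(\ell+1)}=C_{\ell+1}f(K^{(\ell)}),\qquad \Theta^{(\ell+1)}=f(K^{(\ell)})+C_{\ell+1}h(K^{(\ell)})\Theta^{(\ell)}.\tag{2}$$

The first-order correction is a sum $\sum_{\ell<L}\Theta^{\{1\}(L)}_\ell/n_\ell$, with one term per hidden layer. We define the coefficients without diagrams. Fix $x\neq0$ and $n_\ell=n$, and send the other hidden widths to infinity, last layer first. Call the resulting diagonal NTK mean $\Theta^{(L)}_\ell(n)$, and put
$$\Theta^{\{1\}(L)}_\ell=\lim_{n\to\infty}n\big(\Theta^{(L)}_\ell(n)-\Theta^{(L)}\big).$$
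Appendix A shows that these limits exist.

## 4 Activations without Corrections

### 4.1 Two Identities

We call $\sigma$ *balanced* if there are constants $a,b,c$ such that
$$\sigma(z)^2+\sigma(-z)^2=2(az^2+b),\qquad \sigma'(z)^2+\sigma'(-z)^2=2c\quad\text{a.e.}\tag{3}$$
For balanced $\sigma$ we choose $\sigma'$ so that the second identity holds everywhere. By injectivity of the Laplace transform in $z^2$, the two identities are equivalent to $f(K)=aK+b$ and $h(K)=c$, respectively.

**Theorem 1.** *If $\sigma$ is balanced, then $\mathbb E\widehat K^{(L)}(x,x)=K^{(L)}$ and $\mathbb E\widehat\Theta^{(L)}(x,x)=\Theta^{(L)}$ for all inputs, depths, widths and variances. The same holds for any independent weight matrices with $\mathbb EW^{(\ell)}_{ij}W^{(\ell)}_{ik}=C_\ell\delta_{jk}$ whose laws are invariant under changing the sign of any one row.*

*Proof.* Averaging (1) over $W^{(\ell+1)}$ gives
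$$\mathbb E\widehat\Theta^{(\ell+1)}_{ii}=\frac1{n_\ell}\sum_j\Big(\mathbb E\sigma_j^2+C_{\ell+1}\,\mathbb E\big[\sigma_j'^2\,\widehat\Theta^{(\ell)}_{jj}\big]\Big).$$
Integrability follows inductively, since $\sigma'$ is bounded and $2|\widehat\Theta_{jk}|\le\widehat\Theta_{jj}+\widehat\Theta_{kk}$.

Changing the sign of row $j$ of $W^{(\ell)}$ reverses $z_j^{(\ell)}$ and, by (1), fixes $\widehat\Theta^{(\ell)}_{jj}$. Hence (3) gives
$$\mathbb E\sigma_j^2=a\,\mathbb E(z_j^{(\ell)})^2+b,\qquad \mathbb E\big[\sigma_j'^2\,\widehat\Theta^{(\ell)}_{jj}\big]=c\,\mathbb E\widehat\Theta^{(\ell)}_{jj}.$$
Also $\mathbb E(z_i^{(\ell+1)})^2=C_{\ell+1}n_\ell^{-1}\sum_j\mathbb E\sigma_j^2$. The finite-width means therefore obey (2). ∎

Our main result is the converse. It needs only one initialization variance and assumes nothing about the NNGP.

**Theorem 2.** *Fix one variance $C_\ell=C_W>0$ for all layers, and let $\|x\|$ range over a non-empty open interval in $(0,\infty)$.*

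*(i) If $\mathbb E\widehat\Theta^{(L)}(x,x)=\Theta^{(L)}$ for these inputs, all $L\le5$ and all widths, then $\sigma$ is balanced.*

*(ii) The coefficients $\Theta^{\{1\}(L)}_\ell$ with $\ell<L\le5$ vanish for these inputs if and only if either $\sigma$ is balanced, or for some $b>0$*
$$\sigma(z)^2+\sigma(-z)^2\equiv2b\qquad\text{and}\qquad h'(C_Wb)=h''(C_Wb)=0.\tag{4}$$
*In either case they vanish at all depths and all nonzero inputs.*

*Proof.* Given in Appendix B. ∎

The idea is to place a single finite layer first in position one and then in position two. This produces two different values of the NTK at the same value of the NNGP, which splits the correction into two parts that must vanish separately. Comparing two output depths then yields the factorized equation $f'\cdot(f'-h)\cdot(h'\circ f)=0$.

### 4.2 Solving the Identities

Let $\gamma=\sigma_{\rm even}+i\,\sigma_{\rm odd}$, so that $\sigma=\operatorname{Re}\gamma+\operatorname{Im}\gamma$. Then (3) reads
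$$|\gamma(z)|^2=az^2+b,\qquad|\gamma'(z)|^2=c.$$
A balanced activation is thus a plane curve of constant speed whose squared distance from the origin is quadratic in time.

**Theorem 3.** *The balanced activations are exactly the continuous functions given for $z>0$ by*
$$\sigma(\pm z)=\sqrt{az^2+b}\,\big(\cos\varphi(z)\pm\sin\varphi(z)\big),\qquad|\varphi'(z)|=\frac{\sqrt{bc+a(c-a)z^2}}{az^2+b}\ \ \text{a.e.}\tag{5}$$
*Here $0\le a\le c$, $b\ge0$, $c>0$ and $a+b>0$. The function $\varphi$ is locally Lipschitz on $(0,\infty)$, with $\varphi(0+)\in\pi\mathbb Z$ if $b>0$.*

*Up to $\sigma(z)\mapsto A\sigma(Bz)$ with $A,B\ne0$, those that are $C^1$ on $\mathbb R\setminus\{0\}$ are the following, with $\kappa>0$.*

| Constants | Curve $\gamma$ | Activation |
|---|---|---|
| $b=0,\ a=c$ | ray | $a_+\max(z,0)+a_-\min(z,0)$ |
| $b=0,\ a<c$ | logarithmic spiral | $\lvert z\rvert\cos(\kappa\log\lvert z\rvert)+z\sin(\kappa\log\lvert z\rvert)$ |
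| $b>0,\ a=c$ | line | $1+z$ |
| $b>0,\ a=0$ | circle | $\cos z+\sin z$ |
| $b>0,\ 0<a<c$ | pseudocycloid | $\sigma_\kappa(z)$ |

*In the last row,*
$$\sigma_\kappa(z)=\kappa\sqrt{1+z^2}\,(\cos\psi+\sin\psi)+z\,(\cos\psi-\sin\psi),\qquad\psi=\kappa\operatorname{arsinh}z.\tag{6}$$

*Proof.* Non-negativity of $|\gamma|^2$ gives $a,b\ge0$, and non-constancy gives $c>0$ and $a+b>0$. On $z>0$ we can therefore write $\gamma=\sqrt{az^2+b}\,e^{i\varphi}$ with $\varphi$ locally Lipschitz. The speed condition becomes
$$\frac{a^2z^2}{az^2+b}+(az^2+b)\varphi'^2=c.$$
This is (5), and large $z$ forces $a\le c$. The condition on $\varphi(0+)$ says that $\gamma(0)$ is real. These steps can be reversed.

The expression for $|\varphi'|$ is identically zero if $b=0$ and $a=c$, which gives the first row. Otherwise it is positive on $(0,\infty)$, so in the $C^1$ case $\varphi'$ has constant sign. Then $(a,b,c)$ determines $\varphi$ up to a sign and an additive constant. The sign corresponds to $z\mapsto-z$. The constant corresponds to $\sigma\mapsto\pm\sigma$ if $b>0$, and to $\sigma(z)\mapsto\sigma(Bz)/B$ if $b=0$.

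Rescaling maps $(a,b,c)$ to $(A^2B^2a,A^2b,A^2B^2c)$. It therefore suffices to give one solution for each possible ratio $a/c$, separately for $b=0$ and $b>0$. The curves $ze^{i\kappa\log z}$, $1+iz$ and $e^{iz}$ have constants $(1,0,1+\kappa^2)$, $(1,1,1)$ and $(0,1,1)$. Finally,
$$\gamma_\kappa=\big(\kappa\sqrt{1+z^2}+iz\big)e^{i\psi}\quad\text{satisfies}\quad\gamma_\kappa'=i(1+\kappa^2)e^{i\psi}.\tag{7}$$
Its constants are $(1+\kappa^2,\ \kappa^2,\ (1+\kappa^2)^2)$, and it gives (6). ∎

### 4.3 Distinct Inputs

Off the diagonal, the new solutions disappear along with ReLU. At depth three the NTK mean does not depend on $n_2$, so the next theorem also applies to networks with equal hidden widths.

**Theorem 4.** *Let $n_0\ge2$, and consider the condition*
$$\mathbb E\widehat\Theta^{(3)}(x,x')=\Theta^{(3)}(x,x')+o(1/n_1)\qquad\text{for all }C_1,C_2,C_3>0.$$
*If it holds whenever $x=x'\neq0$, then $\sigma$ is balanced. If it holds whenever $\|x\|=\|x'\|$ and $x\cdot x'>0$, then $\sigma$ is affine. For affine $\sigma$, no entry of the NTK mean has corrections at any depth.*

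*Proof.* Given in Appendix C. ∎

## 5 Applications

### 5.1 Smoothing ReLU without Creating Corrections

Let $\lambda=\sinh(\pi/(4\kappa))$ and $\kappa\to0$. Then $\kappa\operatorname{arsinh}(\lambda z)\to\frac\pi4\operatorname{sign}z$, and (6) gives
$$-\frac{\sigma_\kappa(-\lambda z)}{\sqrt2\,\lambda}\longrightarrow\max(z,0).$$
The convergence is locally uniform, because the Lipschitz constants are bounded by (7). So ReLU is a limit of real-analytic activations whose diagonal NTK mean is exact at every width.

The cost is a slow oscillation at large $|z|$. In the spiral, circle and pseudocycloid families, $\sigma'$ changes sign infinitely often. Hence a balanced activation that is $C^1$ off the origin, and whose derivative changes sign finitely often, is scale-invariant or affine. In particular tanh, sigmoid, softplus, ELU, SiLU and GeLU are not balanced. None of them satisfies (4), so each has a nonzero first-order coefficient for every $C_W$.

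### 5.2 Gradient Stability at Every Width

For balanced $\sigma$, the susceptibilities of Roberts et al. (2022) are $\chi_\parallel=C_Wf'=C_Wa$ and $\chi_\perp=C_Wh=C_Wc$. A finite fixed point with $\chi_\parallel=\chi_\perp=1$ forces $a=c$ and $b=0$. Under this notion of criticality, the theorem of Guillen et al. (2025) therefore has an exact converse: absence of diagonal corrections implies scale invariance.

On the edge of chaos, which requires only $\chi_\perp=1$ (Poole et al., 2016), there are more solutions. Take $\sigma_\kappa$ with $C_W=(1+\kappa^2)^{-2}$. Then $\chi_\perp=1$, and the fixed point $K^\star=(1+\kappa^2)^{-1}$ is attracting. For $\|x\|^2/n_0=1+\kappa^2$, Theorem 1 gives
$$\mathbb E\widehat\Theta^{(L)}(x,x)=(1+\kappa^2)L$$
at every ratio of depth to width.

### 5.3 Comparison with the NNGP

The NNGP part of Theorem 1 uses only the first identity in (3). That identity is also necessary, since the $1/n_1$ coefficient of $\mathbb E\widehat K^{(3)}$ is $\frac12C_W^3v(K)f''(C_Wf(K))$ with $K=K^{(1)}$. By Theorem 2, an exact NTK diagonal thus implies an exact NNGP diagonal. The reverse implication fails: the squareplus activation $\frac12(z+\sqrt{z^2+4})$ of Barron (2021) satisfies the first identity and not the second.

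### 5.4 Cancelling Finitely Many Orders

Within the exceptional class (4), no finite order of the expansion decides exactness.

**Theorem 5.** *Let $k\ge1$, and choose $\varepsilon>0$ so that $1+\varepsilon\,\mathrm{He}_{4k}>0$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Set*
$$\sigma=\cos\varphi+\sin\varphi,\qquad\varphi(z)=\int_0^z\sqrt{1+\varepsilon\,\mathrm{He}_{4k}(y)}\,dy,\qquad C_W=1.$$
*For every $x\ne0$ and every $L$, we have $\mathbb E\widehat\Theta^{(L)}(x,x)-\Theta^{(L)}=O(n^{-k})$, where $n$ is the smallest hidden width. For $L=3$ the difference is asymptotic to a positive multiple of $n_1^{-k}$.*

*Proof.* Given in Appendix D. ∎

## 6 Limitations

Our results concern kernel means of bias-free MLPs at initialization. Balanced activations still have NTK fluctuations. We report no experiments and make no claim about training performance.

The necessity statements need some freedom in the network. Theorem 2 fixes the variance and varies the widths independently, while Theorem 4 allows equal widths and varies the variances independently. We have not ruled out further diagonal cancellations when both a common width and a single variance are imposed. Nor have we ruled out off-diagonal cancellations at a single variance.

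## References

- Barron, J. T. (2021). Squareplus: A softplus-like algebraic rectifier. arXiv:2112.11687.
- Caesar, A. (2026). Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582.
- Guillen, M. and Gerken, J. E. (2026). Criticality and saturation in orthogonal neural networks. arXiv:2605.06563.
- Guillen, M., Misof, P. and Gerken, J. E. (2025). Finite-width neural tangent kernels from Feynman diagrams. arXiv:2508.11522; ICML 2026.
- Hanin, B. (2018). Which neural net architectures give rise to exploding and vanishing gradients? NeurIPS.
- Hanin, B. and Nica, M. (2020). Finite depth and width corrections to the neural tangent kernel. ICLR.
- He, K., Zhang, X., Ren, S. and Sun, J. (2015). Delving deep into rectifiers. ICCV.
- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS.
- Labatie, A. (2019). Characterizing well-behaved vs. pathological deep neural networks. ICML.
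- Meronen, L., Trapp, M. and Solin, A. (2021). Periodic activation functions induce stationarity. NeurIPS.
- Nica, M. and Ortmann, J. (2026). Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388.
- Poole, B., Lahiri, S., Raghu, M., Sohl-Dickstein, J. and Ganguli, S. (2016). Exponential expressivity in deep neural networks through transient chaos. NeurIPS.
- Roberts, D. A., Yaida, S. and Hanin, B. (2022). *The Principles of Deep Learning Theory.* Cambridge University Press.
- Seleznova, M. and Kutyniok, G. (2022). Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. ICML.
- Wolinski, P. and Arbel, J. (2025). Gaussian pre-activations in neural networks: Myth or reality? TMLR.
- Yaida, S. (2020). Non-Gaussian processes and neural networks at finite widths. MSML.

## Appendix A. An Exact Recursion for the Diagonal

In Appendices A, B and D we take $C_W=1$. This loses no generality: the substitution $(\sigma,x,W)\mapsto(\sqrt{C_W}\sigma,\sqrt{C_W}x,W/\sqrt{C_W})$ fixes the preactivations and multiplies the NTK by $C_W$. A bar denotes the average over the $n$ neurons of a layer.

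### A.1 Expanding Empirical Averages

Let $X_i$ be i.i.d. vectors with all moments finite. Then $\sqrt n(\overline X-\mathbb EX)$ is bounded in every $L^p$, and its moments converge to Gaussian moments. In particular, $\overline X$ leaves a fixed neighborhood of $\mathbb EX$ with probability $O(n^{-k})$ for every $k$.

Suppose a random variable is bounded in $L^2$ uniformly in $n$ and equals a smooth function of $\overline X$ on that neighborhood. Its expectation can then be computed by Taylor expansion, and a remainder of degree $j$ contributes $O(n^{-j/2})$. All expansions below are of this kind.

### A.2 Adding a Layer at the Input

Let $N$ be an MLP with scalar output and input $y\in\mathbb R^d$, and put $u=\|y\|^2/d$. We claim that there are functions $\Phi,H,J$, depending on the hidden widths but not on $d$, such that
$$\mathbb E\widehat\Theta(y,y)=\Phi(u),\qquad\mathbb E[\partial_iN\,\partial_jN]=H(u)\frac{\delta_{ij}}d+J(u)\frac{y_iy_j}{d^2}.\tag{8}$$
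With no hidden layer, $(\Phi,H,J)=(u,1,0)$.

Now let $N^+(y)=N(\sigma(z))$, where $z=Wy/\sqrt d\in\mathbb R^n$. The $z_i$ are i.i.d. $\mathcal N(0,u)$. With $G=\overline{\sigma^2}$, the functions for $N^+$ are
$$\begin{aligned}H^+(u)&=\mathbb E\big[H(G)\,\overline{\sigma'^2}+n^{-1}J(G)\,\overline{\sigma^2\sigma'^2}\big],\\ uH^+(u)+u^2J^+(u)&=\mathbb E\big[H(G)\,\overline{z^2\sigma'^2}+J(G)\,\big(\overline{z\sigma\sigma'}\big)^2\big],\\ \Phi^+(u)&=\mathbb E\,\Phi(G)+uH^+(u).\end{aligned}\tag{9}$$

To prove this, differentiate in a direction $\dot y$, and set $\eta=y\cdot\dot y/d$ and $\zeta=\|\dot y\|^2/d$. For $u>0$,
$$\dot z_i=(\eta/u)z_i+(\zeta-\eta^2/u)^{1/2}\xi_i,$$
where the $\xi_i$ are standard Gaussians independent of each other and of $z$. By (8) for $N$,
$$\mathbb E(\dot N^+)^2=\mathbb E\big[H(G)\,\overline{\sigma'^2\dot z^2}+J(G)\big(\overline{\sigma\sigma'\dot z}\big)^2\big].$$
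Averaging over $\xi$ gives $\zeta H^++\eta^2J^+$ with $H^+,J^+$ as in (9). For $u=0$ we have $\eta=0$, and we set $J^+(0)=0$. The new weights add $u\sum_i\sigma'(z_i)^2(\partial_iN)^2$ to the NTK, and the mean of this term is $uH^+$. This proves (8) and (9).

We have
$$n^{-1}\overline{\sigma^2\sigma'^2}\le G\,\overline{\sigma'^2},\qquad\big(\overline{z\sigma\sigma'}\big)^2\le G\,\overline{z^2\sigma'^2}.$$
By induction, $\Phi$, $|H|$ and $u|J|$ are therefore bounded on $[0,\infty)$ by a polynomial in $u$ that does not depend on the widths. Each right-hand side in (9) is a Gaussian integral of a polynomially bounded function, so it is continuous for $u>0$.

### A.3 One Finite Layer

Note that $\langle z\sigma\sigma'\rangle_u=uf'(u)$ and $\langle z^2\sigma'^2\rangle_u=uh(u)+2u^2h'(u)$. By the law of large numbers and uniform integrability, the limit $n\to\infty$ of (9) for $u>0$ is
$$H^+=h\cdot(H\circ f),\qquad J^+=2h'\cdot(H\circ f)+f'^2\cdot(J\circ f),\qquad\Phi^+=\Phi\circ f+uH^+.\tag{10}$$
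The limit also exists at $u=0$, where $G$ is deterministic. Dominated convergence carries it through any preceding finite layers.

Let $(\Phi_m,H_m,J_m)$ be the result of applying (10) $m$ times to $(u,1,0)$. In particular,
$$\begin{aligned}H_1&=h,&J_1&=2h',&\Phi_1&=f+uh,\\ H_2&=h\cdot(h\circ f),&J_2&=2h'\cdot(h\circ f)+2f'^2\cdot(h'\circ f),&\Phi_2&=\Phi_1\circ f+uH_2.\end{aligned}\tag{11}$$

Let $L=\ell+m+1$. Apply (9) once to $(\Phi_m,H_m,J_m)$, and then apply (10) a further $\ell-1$ times. With $z_i\sim\mathcal N(0,K^{(\ell)})$, this gives
$$\Theta^{(L)}_\ell(n)=\mathbb E\,\Phi_m(G)+\Theta^{(\ell)}\,\mathbb E\big[H_m(G)\,\overline{\sigma'^2}+n^{-1}J_m(G)\,\overline{\sigma^2\sigma'^2}\big].\tag{12}$$
Since $\operatorname{Var}G=v/n$ and $\operatorname{Cov}(G,\overline{\sigma'^2})=(t-fh)/n$, Section A.1 yields
$$\Theta^{\{1\}(L)}_\ell=\mathcal A_m(K^{(\ell)})+\Theta^{(\ell)}\mathcal B_m(K^{(\ell)}),\tag{13}$$
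where
$$\mathcal A_m=\tfrac12v\,\Phi_m''\circ f,\qquad\mathcal B_m=\tfrac12vh\,H_m''\circ f+(t-fh)\,H_m'\circ f+t\,J_m\circ f.\tag{14}$$
As a check, for $m=1$ this is the sum of the $V$, $D$ and $F$ diagrams of Guillen et al. (2025), with $V=v$, $D=v+\Theta^{(\ell)}(t-fh)$ and $F=\Theta^{(\ell)}t$.

## Appendix B. Proof of Theorem 2

By Theorem 1, balanced activations have no corrections. The hypothesis of (i) implies $\Theta_\ell^{(L)}(n)=\Theta^{(L)}$ for all $n$, and in particular that the first-order coefficients vanish. All coefficients below are analytic in $K=K^{(1)}$, so an identity on an interval holds for every $K>0$.

### B.1 Non-constant $f$

Assume that the first-order coefficients vanish for $L\le5$. We show that $\sigma$ is balanced.

Let $m\in\{1,2\}$. Equation (13) with $\ell=1$ and with $\ell=2$ gives
$$\mathcal A_m(K)+K\mathcal B_m(K)=0,\qquad\mathcal A_m(f(K))+\big(f(K)+Kh(K)\big)\mathcal B_m(f(K))=0.$$
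Evaluate the first equation at $f(K)$ and subtract it from the second. This leaves $Kh(K)\mathcal B_m(f(K))=0$. The range of $f$ contains an interval, so $\mathcal B_m\equiv0$, and hence $\mathcal A_m\equiv0$. Since $v>0$, both $\Phi_1$ and $\Phi_2$ are affine.

Write $\Phi_1=\alpha u+\beta$. By (11),
$$f=\beta+u(\alpha-h),\qquad\Phi_2=(\alpha+1)\beta+u\,(\alpha^2-\alpha h+H_2).\tag{15}$$
The last bracket is bounded near $u=0$ and $\Phi_2$ is affine, so the bracket is constant. Thus $H_2'=\alpha H_1'$ and $H_2''=\alpha H_1''$. The first two terms of $\mathcal B_m$ now cancel in the combination
$$0=\mathcal B_2-\alpha\mathcal B_1=t\,(J_2-\alpha J_1)\circ f.$$
Since $t>0$ and $\alpha J_1=2H_2'$, equation (11) gives
$$0=J_2-2H_2'=2f'\cdot(f'-h)\cdot(h'\circ f).$$

One of these analytic factors vanishes identically, and it is not $f'$.

- If $h'\circ f\equiv0$, then $h$ is constant, and $f$ is affine by (15).
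- If $f'\equiv h$, then $(uf)'=\Phi_1=\alpha u+\beta$. Since $uf\to0$ as $u\to0$, we get $f=\alpha u/2+\beta$ and $h=\alpha/2$.

In both cases $\sigma$ is balanced.

### B.2 Constant $f$

Let $f\equiv b$, so that $\sigma^2-b$ is odd. If $h$ is constant, $\sigma$ is balanced. Otherwise there is a unique $k\ge1$ such that
$$h(b+s)=h(b)+ps^{2k-1}+qs^{2k}+O(|s|^{2k+1}),\qquad(p,q)\neq(0,0).$$
We show that the corrections start exactly at order $n^{-k}$. Since (4) means $k\ge2$, this completes the proof of both parts of the theorem.

For $m\ge1$, equation (10) gives
$$H_m=h(b)^{m-1}h,\qquad J_m=2h(b)^{m-1}h',\qquad\Phi_m=\text{const}+uH_m.$$
For $m=0$, the right-hand side of (12) does not depend on $n$.

Put $\Delta=G-b$ and $M_k=(2k-1)!!\,(v/n)^k$, with $M_0=1$. The law of $\Delta$ is symmetric, so its odd moments vanish. For polynomially bounded $X=X(z)$, convergence to Gaussian moments therefore gives
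$$\mathbb E[\Delta^{2k}\overline X]=M_k\langle X\rangle+o(n^{-k}),\qquad\mathbb E[\Delta^{2k-1}\overline X]=M_k\frac{\operatorname{Cov}(\sigma^2,X)}v+o(n^{-k}).$$
Insert these into (12) and use $(2k-1)M_{k-1}/n=M_k/v$. For $m\ge1$ we obtain
$$\Theta^{(L)}_\ell(n)-\Theta^{(L)}=h(b)^{m-1}M_k\big[p+bq+\Theta^{(\ell)}\mathcal B(K^{(\ell)})\big]+o(n^{-k}),\qquad\mathcal B=p\,\frac{3t-bh}v+qh.\tag{16}$$
So all orders below $n^{-k}$ vanish, at every depth and nonzero input.

Suppose that the bracket in (16) also vanishes on an interval of inputs, for $(\ell,L)=(1,3)$ and $(2,4)$. Then for all $K>0$,
$$p+bq+K\mathcal B(K)=0,\qquad p+bq+\big(b+Kh(K)\big)\mathcal B(b)=0.$$
Comparing the first equation at $K=b$ with the second gives $\mathcal B(b)=0$. Hence $p+bq=0$ and $\mathcal B\equiv0$. It follows that $p\ne0$ and $q=-p/b$, and $\mathcal B\equiv0$ becomes
$$3b\,\frac{t(K)}{h(K)}=v(K)+b^2=\langle\sigma^4\rangle_K.\tag{17}$$

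Let $K\to0$. The right-hand side tends to $\sigma(0)^4=b^2$. The ratio $t/h$ is the mean of $\sigma^2$ under the probability measure proportional to $\sigma'(z)^2e^{-z^2/2K}dz$.

Let $[-z_0,z_0]$, with $z_0\ge0$, be the largest symmetric interval on which $\sigma$ is constant. Then $\sigma'=0$ a.e. on this interval, while $\sigma'\neq0$ on a set of positive measure in every larger symmetric interval. The measure therefore concentrates on $\{\pm z_0\}$, where $\sigma^2=b$. So the left-hand side of (17) tends to $3b^2$, which contradicts $b>0$. ∎

## Appendix C. Proof of Theorem 4

For affine $\sigma$, the derivative is constant and the preactivations have mean zero. Averaging (1) and the forward pass then gives the infinite-width recursions for every pair of inputs. It remains to prove the two necessity statements.

### C.1 Separating the Three Layers

Label the inputs $1,2$, and let $K=C_1\Theta^{(1)}$ be the covariance matrix of their first-layer preactivations. For a first-layer neuron, put
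$$X=(\sigma_\alpha\sigma_\beta)_{\alpha,\beta=1,2},\qquad Y=\sigma'_1\sigma'_2.$$
Set $S=\overline X$, $s=\langle X\rangle_K$ and $n=n_1$. For positive definite $U$, define the analytic functions $\mathsf f(U)=\langle\sigma_1\sigma_2\rangle_U$ and $\mathsf h(U)=\langle\sigma_1'\sigma_2'\rangle_U$. Let $g(S)=\mathsf h(C_2S)$.

A variable $W\sim\mathcal N(0,C)$ satisfies $\mathbb E[W^2\phi(W)]=(C+2C^2\partial_C)\mathbb E\phi(W)$. Apply this to each second-layer weight in (1). When $S$ is positive definite, we get
$$\mathbb E\big[\widehat\Theta^{(3)}(x,x')\,\big|\,z^{(1)}\big]=\mathsf f(C_2S)+C_3S_{12}\,g(S)+C_2C_3\Theta^{(1)}_{12}\Big(g(S)\overline Y+\tfrac2n\,dg(S)\big[\overline{XY}\big]\Big).$$

Suppose that $s$ is positive definite, and write $\mathcal L\phi=\langle d^2\phi(s)[X-s,X-s]\rangle_K$. By Section A.1, the coefficient of $1/n$ in the NTK mean is
$$\tfrac12\mathcal L\,\mathsf f(C_2\,\cdot)+\tfrac12C_3\,\mathcal L(S_{12}g)+C_2C_3\Theta^{(1)}_{12}\Big(\tfrac12\langle Y\rangle\mathcal Lg+dg\big[3\langle XY\rangle-s\langle Y\rangle\big]\Big).\tag{18}$$
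We can vary $C_3$ freely. We can also vary $\Theta_{12}^{(1)}=K_{12}/C_1$ at fixed $K$, by rescaling the inputs. So if (18) always vanishes, its three terms vanish separately.

For $x=x'$ the same computation applies with $1\times1$ matrices. The first two terms give $f''=0$ and $(uh)''=0$. As $h$ is bounded near zero, it is constant. Hence $\sigma$ is balanced, which is the first statement. In particular $\sigma'^2\le2c$ and $|\mathsf h|\le c$.

For distinct inputs, the last two terms give
$$s_{12}\mathcal Lg+2\,dg\big[\langle XX_{12}\rangle-s\,s_{12}\big]=0,\qquad\langle Y\rangle\mathcal Lg+2\,dg\big[3\langle XY\rangle-s\langle Y\rangle\big]=0.\tag{19}$$
Eliminating $\mathcal Lg$ leaves a first-order equation,
$$dg\big[3s_{12}\langle XY\rangle-\langle Y\rangle\langle XX_{12}\rangle\big]=0.\tag{20}$$

### C.2 The Equations near the Diagonal

Take $K=K_\rho$ with diagonal entries $1$ and off-diagonal entry $\rho<1$ close to $1$. On symmetric matrices, use the coordinates
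$$\mu=\tfrac14(U_{11}+2U_{12}+U_{22}),\qquad\nu=\tfrac14(U_{11}-2U_{12}+U_{22}),\qquad\eta=\tfrac14(U_{11}-U_{22}).$$
With $\sigma_\pm=\frac12(\sigma_1\pm\sigma_2)$, the matrix $X$ has coordinates $(\sigma_+^2,\sigma_-^2,\sigma_+\sigma_-)$.

By the symmetry $1\leftrightarrow2$, the matrix $s$ and all directions in (19) and (20) have $\eta=0$, and $\sigma_+\sigma_-$ is uncorrelated with $\sigma_\pm^2$. Since $\langle\sigma_\pm^2\rangle>0$, the matrix $s$ is positive definite. The Gaussian density satisfies $\partial_\eta^2=4\partial_\mu\partial_\nu$, and so does $\mathsf h$. We may therefore work on the quadrant $\eta=0$, $\mu,\nu>0$.

Write $[F_1,F_2]=\langle F_1F_2\rangle/(\langle F_1\rangle\langle F_2\rangle)$, and define the scalars
$$P=[\sigma_+^2,\sigma_+^2],\quad Q=[\sigma_-^2,\sigma_-^2],\quad R=[\sigma_+^2,\sigma_-^2],\quad\tilde P=[\sigma_+^2,X_{12}],\quad\tilde R=[\sigma_-^2,X_{12}].$$
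Let $D_\mu=\mu\partial_\mu$ and $D_\nu=\nu\partial_\nu$. The first equation in (19) and equation (20) become
$$\big\{(P-1)(D_\mu^2-D_\mu)+(6R-2)D_\mu D_\nu+(Q-1)(D_\nu^2-D_\nu)+2(\tilde P-1)D_\mu+2(\tilde R-1)D_\nu\big\}\mathsf h=0,\tag{21}$$
$$\big(3[\sigma_+^2,Y]-\tilde P\big)D_\mu\mathsf h+\big(3[\sigma_-^2,Y]-\tilde R\big)D_\nu\mathsf h=0.\tag{22}$$

Because $C_2$ is arbitrary, these equations hold on the whole ray through $s$. Label this ray by $r=\log(\nu/\mu)$. At $s$, the sum $\mu+\nu=f(1)$ is fixed, while $\mu-\nu=s_{12}$ has $\rho$-derivative $\langle Y\rangle>0$. Also $\nu\to0$ as $\rho\to1$. Hence (21) and (22) hold on an open sector $r<r_0$, with coefficients analytic in $r$.

To find the limits of the coefficients, write $z_{1,2}=z_+\pm z_-$ with independent Gaussians $z_\pm$. The function $\sigma$ is Lipschitz, and translation is continuous in $L^1_{\rm loc}$. So as $\rho\to1$, the differences
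$$\sigma_+-\sigma(z_+),\qquad\sigma_-/z_--\sigma'(z_+),\qquad Y-\sigma'(z_+)^2$$
tend to zero in every $L^p$ with $p<\infty$. With expectations at variance $1$, it follows that
$$P,\tilde P\to P_0=\frac{\langle\sigma^4\rangle}{f^2},\qquad R,\tilde R,[\sigma_+^2,Y]\to R_0=\frac t{fc},\qquad Q,\ 3[\sigma_-^2,Y]\to Q_0=\frac{3\langle\sigma'^4\rangle}{c^2}.$$
Here $P_0>1$, $Q_0\ge3$ and $0<R_0\le2$. After decreasing $r_0$, equation (22) therefore reads
$$D_\nu\mathsf h=-\lambda(r)\,w,\qquad w:=D_\mu\mathsf h,\qquad\lim_{r\to-\infty}\lambda(r)=\lambda_0=\frac{3R_0-P_0}{Q_0-R_0}.\tag{23}$$

### C.3 The Function $\mathsf h$ Is Independent of Scale

We have $D_\mu r=-1$ and $D_\nu r=1$. Differentiating (23) gives
$$D_\nu w=-\lambda D_\mu w+\lambda'w,\qquad D_\nu^2\mathsf h=\lambda^2D_\mu w-(1+\lambda)\lambda'w.$$
Equation (21) becomes $A_2D_\mu w+A_1w=0$, where
$$\begin{aligned}A_2&=P-1-\lambda(6R-2)+\lambda^2(Q-1),\\ A_1&=2\tilde P-P-1+\lambda(Q-2\tilde R+1)+\lambda'\big(6R-2-(1+\lambda)(Q-1)\big).\end{aligned}$$

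Since $\lambda$ converges, $\lambda'\to0$ along some sequence $r\to-\infty$. Along this sequence,
$$A_1\to P_0-1+\lambda_0(Q_0-2R_0+1),\qquad A_2-A_1\to\lambda_0^2(Q_0-1)-\lambda_0(Q_0+4R_0-1).$$
The first limit is positive if $\lambda_0\ge0$, and the second is positive if $\lambda_0<0$. So there is an open interval of $r$ on which either $A_2$ has no zero, or $A_2\equiv0$ and $A_1$ has no zero.

Let $D=D_\mu+D_\nu$ be the generator of dilations. Then
$$D\mathsf h=(1-\lambda)w,\qquad Dw=(1-\lambda)D_\mu w+\lambda'w.\tag{24}$$
If $A_2\equiv0$, then $w=0$, and so $D\mathsf h=0$. Otherwise $Dw=\theta w$, where $\theta=\lambda'-(1-\lambda)A_1/A_2$ is constant on each ray. Along a ray $\{CU:C>0\}$, the derivative $C\,\partial_C\mathsf h(CU)$ is then a multiple of $C^\theta$. Since $\mathsf h$ is bounded, this multiple is zero.

In both cases $D\mathsf h=0$ on an open set. By analyticity, $D\mathsf h=0$ on the whole quadrant.

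### C.4 Excluding a Kink

Let $e_j(C)$ be the coefficients of $z\mapsto\sigma'(\sqrt Cz)$ in the orthonormal Hermite basis. Mehler's formula gives
$$\mathsf h(CK_\rho)=\sum_je_j(C)^2\rho^j.$$
This is independent of $C$, and each $e_j$ is continuous, so each $e_j$ is constant. Hence $\sigma'(\sqrt Cz)=\sigma'(z)$ a.e. for every $C>0$. Integrating shows that $\sigma-\sigma(0)$ is scale-invariant. Call its slopes $a_\pm$.

Suppose that $a_+\ne a_-$. Then $\sigma(z)^2+\sigma(-z)^2$ contains the term $2\sigma(0)(a_+-a_-)|z|$, so (3) forces $\sigma(0)=0$. Now $\sigma^2=z^2\sigma'^2$, and $\sigma'$ depends only on the sign of $z$. This gives $P_0=3R_0$, and so $\lambda_0=0$.

Thus $\lambda\neq1$ for all sufficiently negative $r$. There, (24) gives $w=0$ and (23) gives $D_\nu\mathsf h=0$, so $\mathsf h$ is constant on a sector. This contradicts
$$\mathsf h(K_\rho)=c-\frac{(a_+-a_-)^2}{2\pi}\arccos\rho.$$
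Hence $a_+=a_-$, and $\sigma$ is affine. ∎

## Appendix D. Proof of Theorem 5

Since $\varphi$ is odd, $f\equiv1$ and $h(u)=\langle\varphi'^2\rangle_u$. The identity $\langle\mathrm{He}_{2j}\rangle_u=(2j-1)!!\,(u-1)^j$ gives
$$h(u)=1+q(u-1)^{2k},\qquad q=\varepsilon\,(4k-1)!!>0.$$
We claim that for $m\ge1$ hidden layers, each of width at least $n$,
$$H=h+O(n^{-k}),\qquad J=2h'+O(n^{-k}),\qquad\Phi=m+uh+O(n^{-k}),$$
locally uniformly in $u>0$. For $m=1$, equation (9) gives these formulas with no error.

For the induction step, note that $G\in[0,2]$. Both $G-1$ and $\overline{z\sigma\sigma'}$ are $O(n^{-1/2})$ in every $L^p$, the latter because its mean is $uf'(u)=0$. The event $G<\frac12$ is negligible by Sections A.1 and A.2. Off this event, in every $L^p$,
$$H(G)=1+O(n^{-k}),\qquad\Phi(G)=m+G+O(n^{-k}),\qquad J(G)=O(n^{-k+1/2}).$$
In (9), $J(G)$ multiplies only quantities of size $O(1/n)$. Hence, up to errors $O(n^{-k})$,
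$$H^+=h,\qquad uH^++u^2J^+=\langle z^2\sigma'^2\rangle_u=uh+2u^2h',\qquad\Phi^+=m+1+uh.$$
This proves the claim. Since $\Theta^{(m+1)}=m+Kh(K)$ with $K=K^{(1)}$, the upper bound follows.

For $L=3$, the case $m=1$ shows that the mean does not depend on $n_2$. Equation (16) with $p=0$ and $b=1$ then gives
$$\mathbb E\widehat\Theta^{(3)}(x,x)-\Theta^{(3)}=(2k-1)!!\,q\,v(K)^k\big(1+Kh(K)\big)\,n_1^{-k}+o(n_1^{-k}),$$
and the coefficient is positive. ∎
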